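\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\eqdef{\triangleq}
\def\ind{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Instability of Processor Sharing with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an M/G/1 processor sharing (PS) queue in which every job starts over whenever the server fails. Jelenkovi\'c and Skiani showed that, if the times between failures are i.i.d.\ with finite mean and the job sizes are bounded away from zero, then almost surely only finitely many jobs are ever completed, whatever the positive arrival rate. We give a proof whose only estimate is one union bound, with no large deviations and no decomposition into time scales. It also sharpens their bound on the probability that a long queue ever releases a job. The same computation gives zero throughput for arbitrary positive job sizes and for discriminatory sharing. It extends to renewal arrivals with finite mean spacing, provided that the time between failures can be shorter than the job sizes in question.
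\end{abstract}

\section{Introduction}\label{s:intro}
An unreliable server commonly recovers from a failure by running the interrupted work again from the start. This is costly even for a single job, whose completion time can be heavy-tailed although its size and the times between failures are light-tailed \cite{FSL05,JT07,AFLRS08}. When the capacity is shared, a longer queue also lengthens every attempt and makes it more likely to be interrupted. Instability under light load was reported in \cite{Ma07} for a related flow-level Markov model of bandwidth sharing with retransmissions.

In \cite{JS14,JS15}, Jelenkovi\'c and Skiani proved that the M/G/1 PS queue with restarts eventually stops completing jobs altogether. They assume that the i.i.d.\ times between failures have a finite mean and that all jobs have size at least some $\beta>0$. Their proof, the only one we know of, has two steps. The main step shows that a long queue is unlikely ever to release a job. For this, the failures are grouped into blocks of geometrically increasing size, two large deviation bounds show that the queue is likely to double within each block, and the resulting infinite product is estimated. The second step, which is brief, shows that a long queue eventually forms. (Our comparisons and statement numbers refer to the arXiv version of \cite{JS15}.)

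Our contribution is to replace the main step by a first moment computation. The reasoning is as follows. With $j$ jobs in the queue at a failure, a departure before the next failure requires the server to stay up for a time $A\geq\beta j$. As long as nothing departs, the queue gets on average at most $1/p$ such attempts at size $j$, where $p$ is the probability of an arrival between two consecutive failures. Starting from $k$ jobs, the chance of any departure is therefore at most $p^{-1}\sum_{j\geq k}\Pr[A\geq\beta j]$, which is the tail of a convergent series when $\E A<\infty$. This is Proposition~\ref{prop:1}. It yields Theorem~\ref{thm:1}, the main theorem of \cite{JS15}, under the original hypotheses.

Summing over backlog levels the chance of a success before the backlog rises is an old idea. Kelly \cite{Ke85} and Ross \cite{Ro88} used it to show that the ALOHA channel carries only finitely many packets, and we adapt it here to the restart model. From \cite{JS15} we keep two ideas, both proved again below: a short availability period cannot serve a long queue, and a burst of arrivals just before a failure creates a long queue.

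Section~\ref{s:def} describes the model. Section~\ref{s:mg1} proves the main theorem and then treats small jobs and unequal weights. Section~\ref{s:gg1} applies the same computation to renewal arrivals, under weaker assumptions than those of \cite{JS15}, and Section~\ref{s:end} contains closing comments.

\section{Definitions and Notation}\label{s:def}
A server of unit capacity fails at the times
\[
T_n\eqdef A_0+A_1+\dots+A_n,\qquad n\geq0,
\]
where $A,A_1,A_2,\dots$ are i.i.d.\ positive random variables, independent of the a.s.\ finite delay $A_0\geq0$. For $n\geq1$, we call $(T_{n-1},T_n]$ the $n$th \emph{period}.

Jobs have i.i.d.\ sizes distributed as $B$ and, except in Section~\ref{s:gg1}, arrive in a Poisson process of rate $\lambda>0$. The arrivals, sizes and failures are mutually independent. Finitely many jobs may be present initially, and any lower bound assumed for $B$ applies to them as well. Let $Q_t$ be the number of jobs at time $t$. Under PS, each of them is served at rate $1/Q_t$ and departs when its accumulated service reaches its size. At every failure, the accumulated service of all jobs in the queue is reset to zero.

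Since the Poisson process has stationary independent increments, the periods are i.i.d.\ when each is described by its length and the positions of the arrivals within it. A period contains an arrival with probability
\[
p\eqdef1-\E e^{-\lambda A}>0.
\]

\section{M/G/1 queue with restarts}\label{s:mg1}
Proposition~\ref{prop:1} treats a queue that is long to begin with, and Theorem~\ref{thm:1} removes this initial condition. Together they form the entire proof of the main result. The remaining statements are extensions.

\subsection{Instability under Processor Sharing}

\begin{proposition}\label{prop:1}
Suppose that $\Pr[B\geq\beta]=1$ for some $\beta>0$, and that the M/G/1 PS queue starts at a failure, $T_0=0$, with at least $k\geq1$ jobs. Then
\begin{equation}\label{eq:prop}
\Pr[\text{some job departs}]\leq\frac{\E[A\ind(A\geq\beta k)]}{\beta p}.
\end{equation}
\end{proposition}

\begin{proof}
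Let $Z_n$ be the number of arrivals in the first $n$ periods. Suppose that the first departure falls in period $n+1$. From $T_n$ until that departure, at least $k+Z_n$ jobs share the server, and the departing job must collect all of its service during this time. Hence
\begin{equation}\label{eq:long}
A_{n+1}\geq\beta(k+Z_n).
\end{equation}
Since $A_{n+1}$ is independent of $Z_n$, the union bound gives
\begin{equation}\label{eq:union}
\begin{split}
\Pr[\text{some job departs}]&\leq\sum_{n\geq0}\Pr[A_{n+1}\geq\beta(k+Z_n)]\\
&=\sum_{j\geq k}\Pr[A\geq\beta j]\sum_{n\geq0}\Pr[k+Z_n=j].
\end{split}
\end{equation}
The inner sum is the expected number of visits of the random walk $k+Z_n$ to $j$. This walk never decreases, and each of its steps is positive with probability $p$. If it reaches $j$ at all, the number of visits is therefore geometric with mean $1/p$, so the inner sum is at most $1/p$. Now \eqref{eq:prop} follows by taking expectations in
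\begin{equation}\label{eq:count}
\sum_{j\geq k}\ind(A\geq\beta j)\leq\frac{A}{\beta}\,\ind(A\geq\beta k). \qedhere
\end{equation}
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{JS15}}]\label{thm:1}
Let $\E A<\infty$ and $\Pr[B\geq\beta]=1$ for some $\beta>0$. Then, for every $\lambda>0$, the M/G/1 PS queue satisfies
\[
\lim_{t\to\infty}\Pr[\text{no job departs after time }t]=1.
\]
Equivalently, the total number of departures is a.s.\ finite.
\end{theorem}

\begin{proof}
Fix $k\geq1$. Let $\nu$ be the first $n\geq1$ such that at least $k$ jobs arrive in the last $\min(A_n,\beta)$ time units of period $n$. The periods are i.i.d.\ and each has this property with positive probability. Thus $\nu$ is an a.s.\ finite stopping time, and the periods after it are again i.i.d.\ with the original law. By the failure at $T_\nu$, these $k$ jobs have spent less than $\beta$ time units in the system, so they are all still there. Applying Proposition~\ref{prop:1} from time $T_\nu$, we get
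\[
\Pr[\text{some job departs after time }t]\leq\Pr[T_\nu>t]+\frac{\E[A\ind(A\geq\beta k)]}{\beta p}.
\]
Let $t\to\infty$ and then $k\to\infty$, using $\E A<\infty$.
\end{proof}

\begin{remark}
Proposition~1 of \cite{JS15} bounds the left side of \eqref{eq:prop} by $O(\E[A\ind(A\geq\beta k)]+e^{-\theta k})$ for some $\theta>0$. In \eqref{eq:prop}, the constant is explicit and the exponential term is gone.
\end{remark}

The two proofs use the service discipline only through the following property.
\begin{equation}\label{eq:share}
\text{While $q$ jobs are present, none of them is served faster than $1/q$.}
\end{equation}
This remains true if we count only the jobs of a chosen kind, because other jobs can only slow them down. We can therefore drop the lower bound on the sizes. The next result contains Theorem~2 of \cite{JS15}, which asserts that $Q_t\to\infty$.

\begin{theorem}\label{thm:2}
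Let $\E A<\infty$ and $B>0$ a.s. For each $\beta>0$, a.s.\ only finitely many jobs of size at least $\beta$ depart from the M/G/1 PS queue. Moreover, the throughput is zero, that is,
\[
\lim_{t\to\infty}Q_t/t=\lambda\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Call a job \emph{large} if its size is at least $\beta$. For the first claim we may assume that $\Pr[B\geq\beta]>0$. The large jobs arrive in a Poisson process of rate $\lambda\Pr[B\geq\beta]$, independent of the failures, and they satisfy \eqref{eq:share}. The two preceding proofs thus apply with ``large job'' in place of ``job'', which proves the first claim.

Consequently, the number $D_t$ of departures by time $t$ is at most a finite random constant plus the number of arrivals of size below $\beta$ by time $t$. By the strong law of large numbers, $\limsup_t D_t/t\leq\lambda\Pr[B<\beta]$ a.s. Letting $\beta\downarrow0$ along a sequence gives $D_t/t\to0$, and so $Q_t$ grows at the arrival rate.
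\end{proof}

\subsection{Extension to Discriminatory Sharing}
Under discriminatory processor sharing (DPS), every job carries one of finitely many positive weights $w_1\leq\dots\leq w_K$, and the capacity is divided in proportion to the weights. The following includes Corollary~2 of \cite{JS15}.

\begin{corollary}
Theorems~\ref{thm:1} and~\ref{thm:2}, each under its own hypotheses, also hold for the M/G/1 DPS queue.
\end{corollary}

\begin{proof}
Property \eqref{eq:share} holds with $c/q$ in place of $1/q$, where $c\eqdef w_K/w_1$. Hence \eqref{eq:long} and \eqref{eq:prop} hold with $\beta/c$ in place of $\beta$. No job is served at a rate above one, so the other steps are unchanged.
\end{proof}

\section{GI/G/1 queue with restarts}\label{s:gg1}
Now let the arrivals form a possibly delayed renewal process whose gaps are distributed as $\tau>0$. Theorems~3 and~4 of \cite{JS15} establish instability when $A$ is exponential and $\E\tau^{1+\delta}<\infty$ for some $\delta>0$. The computation \eqref{eq:union} needs only $\E\tau<\infty$, and it allows other failure distributions.

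We recall two standard facts. Consider a renewal process with first point $X_0\geq0$ and positive i.i.d.\ gaps $X,X_1,X_2,\dots$, independent of $X_0$. Counting from its first point in a given unit interval, we see that the interval contains on average at most
\[
C_X\eqdef\sum_{n\geq0}\Pr[X_1+\dots+X_n\leq1]\leq\frac{e}{1-\E e^{-X}}<\infty
\]
points. Hence
\begin{equation}\label{eq:R1}
\E[\text{number of points in a fixed interval of length }y]\leq C_X(1+y).
\end{equation}
Next, let $R_s$ be the time from $s$ to the first point after $s$. We split according to the interval $(s-i-1,s-i]$ that contains the preceding point, if there is one. When $\E X<\infty$, this gives
\begin{equation}\label{eq:R2}
\sup_{s\geq0}\Pr[R_s>y]\leq\Pr[X_0>y]+C_X\sum_{i\geq0}\Pr[X>y+i]\to0\quad\text{as }y\to\infty.
\end{equation}

\begin{theorem}\label{thm:3}
Let $\E A<\infty$ and $\E\tau<\infty$, and let $\beta>0$ satisfy $\Pr[A<\beta]>0$. Then a.s.\ only finitely many jobs of size at least $\beta$ depart from the GI/G/1 PS queue.
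\end{theorem}

\begin{proof}
We may assume that $\Pr[B\geq\beta]>0$. The large jobs then arrive in a delayed renewal process with finite mean gap $m\eqdef\E\tau/\Pr[B\geq\beta]$.

We first build a long queue from a run of short periods. Choose $a>0$ with $\Pr[a\leq A<\beta]>0$, and fix integers $k,\ell\geq1$. Let $\nu$ be the first $n\geq\ell$ with $A_{n-\ell+1},\dots,A_n\in[a,\beta)$; this is an a.s.\ finite stopping time. \emph{Mark} the large jobs that arrive after $\sigma\eqdef T_{\nu-\ell}$, and let $s_1<s_2<\cdots$ be their arrival times. No marked job departs by time $T_\nu$, since every period of the run is shorter than $\beta$. As $\sigma$ is independent of the arrivals and sizes, each gap $s_{j+1}-s_j$ has mean $m$. By Markov's inequality and \eqref{eq:R2}, applied to the arrivals of large jobs,
\begin{equation}\label{eq:fill}
\Pr[s_k>T_\nu]\leq\Pr[s_k-\sigma>\ell a]\leq\sup_{s\geq0}\Pr[R_s>\ell a/2]+\frac{2km}{\ell a}\to0
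\end{equation}
as $\ell\to\infty$.

Now we repeat the union bound. Let $M_n$ be the number of marked arrivals by time $T_n$ if $n\geq\nu$, and let $M_n=0$ otherwise. It is determined by the arrivals, the sizes and $A_0,\dots,A_n$, so it is independent of $A_{n+1}$. Suppose that $s_k\leq T_\nu$ and that the first marked departure falls in period $n+1$. Then $n\geq\nu$ and $M_n\geq k$, and \eqref{eq:share} for the marked jobs gives $A_{n+1}\geq\beta M_n$. Therefore
\[
\Pr[s_k\leq T_\nu,\ \text{some marked job departs}]\leq\sum_{j\geq k}\Pr[A\geq\beta j]\sum_{n\geq0}\Pr[M_n=j].
\]
The inner sum is the expected number of $n\geq\nu$ with $T_n\in[s_j,s_{j+1})$. Given the arrivals, the sizes and $(\nu,A_0,\dots,A_\nu)$, this interval is fixed and $(T_n)_{n\geq\nu}$ is a renewal process with gaps distributed as $A$. By \eqref{eq:R1}, the inner sum is at most $C_A(1+m)$.

All but finitely many large jobs are marked, so \eqref{eq:count} yields
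\[
\Pr[\text{infinitely many large jobs depart}]\leq\Pr[s_k>T_\nu]+\frac{C_A(1+m)}{\beta}\,\E[A\ind(A\geq\beta k)].
\]
Let $\ell\to\infty$, using \eqref{eq:fill}, and then let $k\to\infty$.
\end{proof}

If also $\Pr[B\geq\beta]=1$, Theorem~\ref{thm:3} says that the total number of departures is a.s.\ finite. If instead $B>0$ a.s.\ and $\Pr[A<\beta]>0$ for every $\beta>0$, the last paragraph of the proof of Theorem~\ref{thm:2} gives $Q_t/t\to1/\E\tau$ a.s. An exponential $A$ satisfies $\Pr[A<\beta]>0$ for every $\beta>0$, so Theorems~3 and~4 of \cite{JS15} follow.

\begin{remark}
The condition $\Pr[A<\beta]>0$ cannot simply be deleted from Theorem~\ref{thm:3}. Take $B=\beta=1$, let $A$ and $\tau$ be uniform on $[3,4]$, and start with an empty queue. Each job is then interrupted at most once and departs within two time units, before the next job arrives.
\end{remark}

\section{Concluding Remarks}\label{s:end}
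The proof shows what each hypothesis of the main theorem contributes. Sharing and the minimum job size make a departure from a queue of $j$ jobs require a period of length at least $\beta j$. The finite mean of $A$ makes the probabilities of such periods summable over $j$. The arrivals have two tasks: they must eventually create a long queue, and they must keep the expected number of attempts at each queue size bounded. No estimate of how closely the queue follows its mean growth is needed, which is why the large deviation bounds can be dispensed with.

\end{document}
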